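\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Rl}{R^{\mathrm{lin}}_\infty}

\begin{document}
\title{A Hall Condition for Dynamic Coded Caching with Equal Cache Sizes,
and Its Cost in Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dynamic coded caching, mobile users join a network whose fixed users keep
their cache contents. When every user stores a fraction $\lambda$ of the
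library, Zhang, Zheng, Cheng and Chen extend the Maddah-Ali--Niesen placement
to additional users at rate $r=(1-\lambda)/\lambda$ by means of a bipartite
matching. We determine which other placements can be extended at this rate.
We assume equal cache sizes, at least as many files as users, and caches that
are uncoded or linearly coded within each file. A placement can be extended
with rate tending to $r$ if and only if it satisfies a Hall condition. This
holds for arbitrary delivery when the fixed users' placement is uncoded, and
for linear delivery when it is coded. Consequently, for $\lambda=1/q$, an
uncoded scheme that never updates a cache and whose rate tends to $r$ needs
$q^{\lceil K/q\rceil}$ packets per file in every round with $K$ users. One
scheme attains this number for all $K$. Coded placements with linear delivery
also need exponentially many packets. The threshold is sharp: for every
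$\eta>0$, an uncoded scheme with $K^{O(\log\log K)}$ packets keeps rate at
most $r+\eta$ in all rounds without an update.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{toring} content at user terminals moves traffic away from
peak hours. Maddah-Ali and Niesen \cite{MN} showed that the saving is much
larger when one coded transmission serves several users. Suppose that each of
$K$ users caches $M$ out of $N\ge K$ files, and put $\lambda=M/N$. For integer
$t=K\lambda$ their scheme (the MN scheme) has rate $(K-t)/(t+1)$. As $K$ grows,
this increases to
\[
r=\frac{1-\lambda}{\lambda}.
\]

The MN rate is optimal under uncoded placement \cite{WTP,YMA}, but the scheme
cuts each file into $\binom Kt$ packets. Much work has gone into reducing this
number, called the subpacketization. For $\lambda=1/q$, rate $r$ is reached
with $q^{K/q-1}$ uncoded packets in \cite{YCTC} (see also \cite{TR}), and with
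$q^{K/(q+1)}$ packets and a linearly coded placement in \cite{CLTW}, whenever
these exponents are positive integers. Far fewer packets suffice at larger
rates \cite{SZG,STD}. Lower bounds on the subpacketization are known for
restricted deliveries. A placement delivery array of constant rate needs
superlinearly many packets \cite{SZG}, and random placements with clique cover
delivery need a number exponential in the coding gain \cite{SJTLD}.

In a network that operates over many rounds, new users keep arriving, and
rewriting the old caches is costly. Decentralized placement \cite{MNdec} avoids
this by filling the caches independently. Zhang, Zheng, Cheng and Chen
\cite{ZZCC} gave a centralized solution, the CSM scheme. Its fixed users keep an
MN placement, and its mobile users apply a second MN placement inside every
packet. A saturating matching then pairs the messages of the two groups. For
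equal cache sizes the rate is exactly $r$. Multi-round schemes with fewer
packets were later given in \cite{Wu}. Changing populations have also been
studied for shared caches \cite{DR}, multiple antennas \cite{SPMT} and offline
users \cite{Tun}.

These works leave open what the absence of updates requires of a placement.
Which placements can take the place of the MN placement in \cite{ZZCC}? Could a
delivery more general than matching enlarge this class? How few packets can such
a placement have? We study these questions for equal cache sizes, at least as
many files as users, and caches that are linear and do not mix different files.

Theorem \ref{th:char} shows that the matching is forced. An uncoded placement
can be extended with rate tending to $r$, by any delivery, exactly when one
explicit bipartite graph per user satisfies Hall's condition. A subspace form of
the condition characterizes coded placements under linear delivery.
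Theorem \ref{th:sub} derives exponential lower bounds on the subpacketization,
which are exact for uncoded placements with $\lambda=1/q$ or $1-1/q$. The
hypothesis concerns only the limit of the rates, while the conclusion holds in
every round. Theorem \ref{th:slack} shows that any fixed excess over $r$ reduces
the subpacketization to $K^{O(\log\log K)}$.

The main step is the converse in Theorem \ref{th:char}. It uses the entropy
function of the polymatroidal index coding bound \cite{ABKSW}, extended to
subspaces, and the principal partition of a submodular function \cite{Fuj}. We
show that a large population of mobile users occupies the signal at density
almost $r$ on every part of the files. Each fixed user then has no room to
spare. Once the Hall condition is known, our two counting arguments follow those
for minimum storage regenerating (MSR) codes in \cite{TWB,BK} and \cite{AG}. The
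link from MSR codes to caching schemes was observed in \cite{CLTW}. The
construction in Theorem \ref{th:slack} adapts the nearly orthogonal vectors used
for Ruzsa--Szemer\'edi graphs in \cite{FLNRRS,GKK}.

Section \ref{sec:model} sets up the extension problem. Section \ref{sec:main}
states the condition and the results. Section \ref{sec:perf} analyzes the
subpacketization, and Section \ref{sec:concl} concludes. Theorem \ref{th:char}
is proved in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{The Centralized Coded Caching Model}
Fix a finite field $\FF$ and a cache ratio $\lambda=a/b\in(0,1)$ in lowest
terms, so that $r=(b-a)/a$. A server holds files $W_1,\dots,W_N$ and reaches all
users over an error-free shared link. A file consists of $F$ packets of $L$
symbols each. We regard it as a vector in $V\otimes\FF^L$, where $V=\FF^F$ has
unit vectors $e_1,\dots,e_F$. The packet length $L$ may be chosen freely.
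\begin{itemize}
\item \emph{Placement phase.} A $(K,F)$ \emph{placement} is a list
$\cP=(U_1,\dots,U_K)$ of subspaces of $V$ of dimension $(1-\lambda)F$. User $k$
stores each file modulo $U_k\otimes\FF^L$, that is, $\lambda F$ linear
combinations of its packets. The placement is \emph{uncoded} if every $U_k$ is
spanned by unit vectors. In that case $T_i$ denotes the set of users that cache
packet $i$, and $U_k=\langle e_i:k\notin T_i\rangle$.
\item \emph{Delivery phase.} Given the demand vector $\bd$, the server sends a
function $X_\bd$ of the library. Every user $k$ must recover $W_{d_k}$ without
error. The rate is at most $R$ if each $X_\bd$ takes at most $|\FF|^{RFL}$
values. The delivery is \emph{linear} if each $X_\bd$ is $\FF$-linear.
\end{itemize}
The MN placement is the uncoded placement in which $T_i$ runs through all
$K\lambda$-subsets of the users. We speak of \emph{XOR delivery} when every
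transmission is a plain sum of sub-packets, and each intended receiver caches
all terms but its own.

\subsection{The Extension Problem}
Suppose that $K_1$ fixed users hold a $(K_1,F)$ placement $\cP$. An
\emph{extension} of $\cP$ by $K_2$ mobile users consists of a library size
$N\ge K_1+K_2$, a packet length $L$, caches for the mobile users, and a delivery
for all $K_1+K_2$ users. Mobile user $j$ stores each $W_n$ modulo an arbitrary
subspace $U_{j,n}\subseteq V\otimes\FF^L$, and at most $\lambda N$ files in
total. Thus mobile users may subdivide packets, code within a file, and treat
different files differently. All uncoded caches are included. The placement
$\cP$ is a rule applied to each file, so it makes sense for every $N$.

Let $R(\cP,K_2)$ be the infimum of the rates of these extensions. It is
nondecreasing in $K_2$, because a mobile user can be ignored. Put
\[
R_\infty(\cP)=\lim_{K_2\to\infty}R(\cP,K_2).
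\]
Define $\Rl(\cP)\ge R_\infty(\cP)$ in the same way with linear delivery.

A \emph{multi-round scheme} is an infinite sequence of placements. Each arises
from its predecessor by cutting all packets into the same number of equal parts
(possibly one) and adding users, with the old caches unchanged. Each round has a
delivery for a library with at least as many files as users. Every later round
is an extension of every earlier one. Hence, if the rates tend to $r$, then
$R_\infty(\cP)\le r$ for every placement $\cP$ in the sequence. The same holds
for $\Rl$ if the deliveries are linear.

The \emph{concatenation} of a placement $(U_k)$ in $V$ and a placement $(U'_j)$
in $V'$ consists of the subspaces $U_k\otimes V'$ and $V\otimes U'_j$ of
$V\otimes V'$. It leaves the caches of the first group unchanged. Our starting
point is the following result.

\begin{lemma}[CSM scheme with equal caches \cite{ZZCC}]
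If $K_1\lambda$ and $K_2\lambda$ are positive integers, the concatenation of the
MN placements for $K_1$ and $K_2$ users has a delivery of rate $r$.
\end{lemma}

\section{The Hall Condition and the Aligned Delivery Scheme}\label{sec:main}
\subsection{The Hall Condition}
For each user $k$, let $\cA_k$ be the algebra of linear maps $\alpha:V\to V$
with $\alpha U_j\subseteq U_j$ for all $j\ne k$. We say that $\cP$ satisfies the
\emph{Hall condition} if
\begin{equation}\tag{H}\label{H}
\dim(E\cap U_k)\le(1-\lambda)\dim E
\quad\text{for every $k$ and every $\cA_k$-invariant subspace $E\subseteq V$.}
\end{equation}

For an uncoded placement this is a statement about graphs. Write $i'\preceq_k i$
if $T_{i'}\setminus\{k\}\subseteq T_i$. This relation is reflexive and
transitive. Call a set $D$ of packets \emph{$k$-closed} if $i\in D$ and
$i'\preceq_k i$ imply $i'\in D$. Let $\mathcal X_k$ be the set of packets that
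user $k$ misses and $\mathcal Y_k$ the set that it caches. The bipartite graph
$\bG_k$ joins $i\in\mathcal X_k$ to $i'\in\mathcal Y_k$ when $i'\preceq_k i$. We
write $N_{\bG_k}(S)$ for the set of neighbors of $S$.

\begin{lemma}\label{le:graph}
Let $\cP$ be uncoded. The $\cA_k$-invariant subspaces are the spaces
\begin{equation}\label{eq:lattice}
\langle e_i:i\in D\rangle=\sum_{i\in D}\ \bigcap_{j\notin T_i\cup\{k\}}U_j,
\qquad D\text{ $k$-closed},
\end{equation}
where an empty intersection means $V$. Condition \eqref{H} is equivalent to
\begin{equation}\label{eq:hall}
|S|\le r\,|N_{\bG_k}(S)|\qquad\text{for all $k$ and all }S\subseteq\mathcal X_k .
\end{equation}
\end{lemma}
\begin{proof}
The algebra $\cA_k$ is spanned by the matrix units $e_i\mapsto e_{i'}$ with
$i'\preceq_k i$. It contains the diagonal matrices, so its invariant subspaces
are the coordinate subspaces of $k$-closed sets. The intersection in
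\eqref{eq:lattice} is $\langle e_{i'}:i'\preceq_k i\rangle$, which gives the
identity.

Condition \eqref{H} now reads
$|D\cap\mathcal X_k|\le r|D\cap\mathcal Y_k|$ for $k$-closed $D$. The smallest
$k$-closed set containing $S\subseteq\mathcal X_k$ meets $\mathcal Y_k$ in
$N_{\bG_k}(S)$, so \eqref{H} implies \eqref{eq:hall}. The converse follows from
$N_{\bG_k}(D\cap\mathcal X_k)\subseteq D\cap\mathcal Y_k$.
\end{proof}

\begin{example}\label{ex:MN}
In the MN placement with $t=K\lambda$, vertices of $\mathcal X_k$ have degree
$t$ and vertices of $\mathcal Y_k$ have degree $K-t$. Counting edges gives
$t|S|\le(K-t)|N_{\bG_k}(S)|$, which is \eqref{eq:hall}.
\end{example}

\subsection{The Main Results and the Delivery Scheme}
All statements refer to the model of Section \ref{sec:model}: equal cache
ratios, at least as many files as users, and linear caches that do not mix
files.

\begin{theorem}\label{th:char}
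Every placement $\cP$ has $R_\infty(\cP)\ge r$. Moreover:
\begin{enumerate}
\item $\Rl(\cP)=r$ if and only if $\cP$ satisfies \eqref{H}.
\item If $\cP$ is uncoded, then $R_\infty(\cP)=r$ if and only if $\cP$ satisfies
\eqref{H}.
\end{enumerate}
Under \eqref{H}, any number of mobile users can be added by concatenation at
rate $r$. If $\cP$ is uncoded, XOR delivery suffices for this.
\end{theorem}

\begin{theorem}\label{th:sub}
Let $\cP$ be a $(K,F)$ placement, and let $q\ge2$ be an integer.
\begin{enumerate}
\item If $\cP$ is uncoded and $R_\infty(\cP)=r$, then
\begin{equation}\label{eq:lower}
F\ge\max\left\{\lambda^{-\lceil\lambda K\rceil},\
(1-\lambda)^{-\lceil(1-\lambda)K\rceil}\right\}.
\end{equation}
\item An uncoded multi-round scheme of rate $r$ admits users one at a time with
$\binom ba^{\lceil K/b\rceil}$ packets for $K$ users. Its delivery cuts each
packet into $a$ parts. Hence the least $F$ in 1) is $q^{\lceil K/q\rceil}$ when
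$\lambda=1/q$ or $\lambda=1-1/q$.
\item If $\lambda=1/q$ and $q$ divides $K$, the only placement attaining equality
in 1), up to renaming users and packets, is the concatenation of $K/q$ MN
placements for $q$ users.
\item If $\cP$ is possibly coded and $\Rl(\cP)=r$, then
$F\ge(1-\lambda+\lambda^2)^{-K/2}$. For $\lambda=1/q$, such a placement exists
with $F=q^{\lceil K/(q+1)\rceil}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:slack}
For every $\eta>0$ there is an uncoded multi-round scheme that admits users one
at a time and has XOR delivery of rate at most $r+\eta$ in every round. With $K$
users, its placement and delivery use $K^{O(\log\log K)}$ sub-packets per file.
The implied constant depends only on $\lambda$ and $\eta$.
\end{theorem}

The delivery in Theorem \ref{th:char} works as follows. An \emph{aligned encoder}
for user $k$ is an $rL\times L$ block matrix $A_k$, with blocks in $\cA_k$, such
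that the induced map
\begin{equation}\label{eq:induced}
U_k\otimes\FF^L\longrightarrow(V/U_k)\otimes\FF^{rL}
\end{equation}
is injective. Proposition \ref{pr:enc} in the Appendix obtains such encoders from
\eqref{H}. The server sends
\begin{equation}\label{eq:signal}
X_\bd=\sum_kA_kW_{d_k}\in V\otimes\FF^{rL},
\end{equation}
which has rate $r$. User $k$ reduces $X_\bd$ modulo $U_k\otimes\FF^{rL}$. For
$j\ne k$ the blocks of $A_j$ preserve $U_k$, so the user can compute the reduced
$j$th term from its cache and subtract it. By \eqref{eq:induced}, the remainder
and the cache determine $W_{d_k}$.

Aligned encoders survive three operations. Block diagonal repetition replaces $L$
by any multiple. Deleting users only enlarges the algebras $\cA_k$. Under
concatenation, a block $\alpha$ becomes $\alpha\otimes\mathrm{id}$ or
$\mathrm{id}\otimes\alpha$, which preserves every subspace of the other group and
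keeps \eqref{eq:induced} injective. Thus \eqref{eq:signal} has rate $r$ after any
sequence of departures and of concatenations with placements that have aligned
encoders.

\subsection{An Illustration}
\begin{example}\label{ex:dead}
Let $\lambda=1/2$, so that $r=1$. Four users cache four packets according to
\[
T_1=\{1,3\},\quad T_2=\{1,4\},\quad T_3=\{2,3\},\quad T_4=\{2,4\}.
\]
Each $\bG_k$ is a perfect matching. Writing $W_{n,i}$ for packet $i$ of file $n$,
the signal \eqref{eq:signal} is
\[
W_{d_1,3}+W_{d_3,2},\quad W_{d_1,4}+W_{d_4,1},\quad
W_{d_2,1}+W_{d_3,4},\quad W_{d_2,2}+W_{d_4,3}.
\]
Now users $5$ and $6$ arrive. Concatenation halves every packet and gives one
half to each of them. Then $F=8$, and the network can keep growing at rate $1$.

The two users can also be admitted without cutting any packet, by taking
\[
T_1=\{1,3,5\},\quad T_2=\{1,4,6\},\quad T_3=\{2,3,6\},\quad T_4=\{2,4,5\}.
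\]
This is the six-user placement of \cite{YCTC}, and it too has a delivery of rate
$1$. However, any two of these sets share only one user, so the graphs $\bG_k$
have no edges. By Theorem \ref{th:char}, this placement has $R_\infty>1$. Neither
nonlinear delivery nor linear coding within files at later users can repair it.
\end{example}

\begin{remark}
For an uncoded placement, \eqref{eq:hall} can be tested with one maximum flow
computation per user. It also has a probabilistic meaning. Let $T=T_i$ for a
uniformly random packet $i$. Then \eqref{H} says that the event $k\in T$ has
nonpositive covariance with every increasing event determined by
$T\setminus\{k\}$. This is the negative dependence property established by Feder
and Mihail \cite{FM} for balanced matroids.
\end{remark}

\section{Performance Analysis}\label{sec:perf}
We now prove Theorem \ref{th:sub}, using Theorem \ref{th:char}, and then
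Theorem \ref{th:slack}.

\subsection{Uncoded Placements at Rate $r$}
\begin{proof}[Proof of Theorem \ref{th:sub}, parts 1)--3)]
1) By Theorem \ref{th:char}, \eqref{H} holds. For a set $A$ of users, let
$\pi(A)$ be the fraction of packets cached by all of them. If $k\notin A$, the
remaining packets form a $k$-closed set, so user $k$ caches at least a fraction
$\lambda$ of these. Since it caches a fraction $\lambda$ overall,
\begin{equation}\label{eq:step}
\pi(A\cup\{k\})\le\lambda\,\pi(A).
\end{equation}
Hence $1/F\le\pi(T_i)\le\lambda^{|T_i|}$ for each packet $i$. The average of
$|T_i|$ is $\lambda K$, so some packet has $|T_i|\ge\lceil\lambda K\rceil$. This
gives the first bound. The packets missed by all users of $A$ also form a
$k$-closed set. By \eqref{H} and induction, their fraction is at most
$(1-\lambda)^{|A|}$. Some packet is missed by at least
$\lceil(1-\lambda)K\rceil$ users, which gives the second bound.

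2) The MN placement for $b$ users has $\binom ba$ packets. By Example \ref{ex:MN}
and Proposition \ref{pr:enc}, it has aligned encoders with $L=a$. Assign its
caches to users as they arrive, and concatenate a new copy when a user finds the
previous copy full. The signal \eqref{eq:signal} serves every round. For $b=q$
and $a\in\{1,q-1\}$, the number of packets meets \eqref{eq:lower}.

3) Let $K=qt$ and $F=q^t$. The inequality $1/F\le q^{-|T_i|}$ gives $|T_i|\le t$,
so $|T_i|=t$ for all $i$. Equality then holds in \eqref{eq:step} along every chain
from $\emptyset$ to $T_i$. Thus the sets $T_i$ are distinct, and
$\pi(\{j,k\})\in\{0,q^{-2}\}$ for $j\ne k$. Let $B_k$ consist of $k$ and the users
that share no packet with $k$. From $\sum_{j\ne k}\pi(\{j,k\})=(t-1)/q$ we get
$|B_k|=q$.

Put $\Delta(D)=|D\cap\mathcal Y_k|-|D|/q$. This function is additive, and it is
nonnegative on $k$-closed sets. So the $k$-closed sets with $\Delta=0$ are closed
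under union and intersection. For $j\notin B_k$, the packets missed by $j$ form
such a set. Therefore, for every $s$, so do the packets missed by at least $s$
users outside $B_k$. It follows that $|T_i\setminus B_k|$ has the same
distribution over all packets as over $\mathcal Y_k$. On $\mathcal Y_k$ it equals
$t-1$. Hence $|T_i\cap B_k|=1$ for every packet $i$.

No two members of $B_k$ therefore share a packet, and $B_j=B_k$ for $j\in B_k$.
The sets $B_k$ partition the users into $t$ groups of size $q$. The $q^t$ distinct
sets $T_i$ are all the transversals of this partition, as claimed.
\end{proof}

\begin{remark}
Let $h$ be the binary entropy function. For every rational $\lambda$, parts 1)
and 2) place the least value of $\log_2F$ between $h(\lambda)K/2$ and
$h(\lambda)(K+b)$. For $\lambda=1/q$ the delivery cuts no packet, so
$q^{\lceil K/q\rceil}$ is also the minimum when delivery sub-packets are counted.
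\end{remark}

\subsection{Coded Placements at Rate $r$}
The lower bound follows the method of Alrabiah and Guruswami \cite{AG}, with
\eqref{H} in place of their repair maps.

\begin{proof}[Proof of Theorem \ref{th:sub}, part 4)]
By Theorem \ref{th:char}, \eqref{H} holds. A subspace of $V^*$ that is invariant
under right multiplication by $\cA_k$ is the annihilator $E^\perp$ of an invariant
subspace $E$. For it, \eqref{H} gives
\[
\dim(E^\perp\cap U_k^\perp)=\lambda F-\dim E+\dim(E\cap U_k)
\le\lambda\dim E^\perp .
\]
Both inequalities extend to tuples. For invariant $G\subseteq V^t$ and
right-invariant $G'\subseteq(V^*)^t$,
\begin{equation}\label{eq:tuples}
\dim(G\cap U_k^t)\le(1-\lambda)\dim G,\qquad
\dim\bigl(G'\cap(U_k^\perp)^t\bigr)\le\lambda\dim G'.
\end{equation}
This follows by induction on $t$, since the image and the kernel of the projection
to the first component are invariant.

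Let $\cC_k$ be the algebra of maps preserving $U_1,\dots,U_k$. Then
$\cC_{k-1}\supseteq\cA_k$, so $\cC_{k-1}$ is closed under left and right
multiplication by $\cA_k$. View its elements as tuples of rows. By
\eqref{eq:tuples}, those that vanish on $U_k$ form a space of dimension at most
$\lambda\dim\cC_{k-1}$. Hence the space $G$ of their restrictions to $U_k$ has
dimension at least $(1-\lambda)\dim\cC_{k-1}$. A basis of $U_k$ identifies $G$
with an invariant subspace of $V^t$, where $t=\dim U_k$. Using \eqref{eq:tuples}
again,
\[
\dim\cC_{k-1}-\dim\cC_k=\dim G-\dim(G\cap U_k^t)
\ge\lambda(1-\lambda)\dim\cC_{k-1}.
\]
Since $\dim\cC_0=F^2$ and $\dim\cC_K\ge1$, we get
$1\le F^2(1-\lambda+\lambda^2)^K$.

For the upper bound we use the placement of \cite{CLTW}, whose subspaces go back
to \cite{WTB}. Take $q$ packets and $q+1$ users. The first $q$ users store one
packet each, and the last stores their sum. The functionals of any $q$ users are
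coordinates on $V$, in which the functional of the remaining user $k$ has no zero
coefficient. In these coordinates $\cA_k$ is the diagonal algebra. Every nonzero
invariant $E$ thus has $\dim(E\cap U_k)=\dim E-1\le(1-1/q)\dim E$. So \eqref{H}
holds. Concatenating $\lceil K/(q+1)\rceil$ copies and deleting the surplus users
gives a placement with aligned encoders, and hence with $\Rl=r$.
\end{proof}

\subsection{Rates Above $r$}
\begin{proof}[Proof of Theorem \ref{th:slack}]
Choose an integer $p\ge3$ with $p(b-a)/(pa-2)\le r+\eta$. Group the users, in
order of arrival, into batches $s=1,2,\dots$ of size $2^{2^s}$. Put
$n_s=4p^2b^22^s$ and $Q_s=pb\,n_s$. Give the users of batch $s$ vectors
$v_k\in\{\pm1\}^{n_s}$ with
\begin{equation}\label{eq:orth}
|\langle v_j,v_k\rangle|\le n_s/(pb)\qquad(j\ne k).
\end{equation}
Such vectors exist. By Hoeffding's inequality a random pair violates
\eqref{eq:orth} with probability at most $2e^{-2^{s+1}}$, and there are fewer than
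$2^{2^{s+1}}/2$ pairs.

\emph{Placement.} When the first user of batch $s$ arrives, cut every packet into
parts indexed by $\mathbb Z_{Q_s}^{n_s}$. A packet is then a tuple
$x=(x^1,x^2,\dots)$ with one component for each batch opened so far. For user $k$
in batch $s$, define the level
\[
\ell_k(x)=\left\lfloor\frac{\langle v_k,x^s\rangle\bmod Q_s}{n_s}\right\rfloor
\in\{0,\dots,pb-1\}.
\]
User $k$ caches the packets with $\ell_k(x)<pa$. All levels are equally frequent,
so the cache ratio is $\lambda$. Later batches do not change this cache.

Write $x+cv_k$ for the packet obtained by adding $cv_k$ to $x^s$. For $0<c<pb$,
this shift adds $c$ to $\ell_k$ modulo $pb$. By \eqref{eq:orth}, it changes the
level of any other user in batch $s$ by at most one, cyclically. It does not
change levels in other batches. Call $x$ \emph{safe} for $k$ if
$1\le\ell_k(x)\le pa-2$. A packet that is safe for $k$ stays in the cache of $k$
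after any such shift by another user.

\emph{Delivery.} Cut each packet $W_{n,x}$ into sub-packets $W_{n,x}^{(\ell)}$,
$1\le\ell\le pa-2$. For each $x$ and each $\ell'\in\{pa,\dots,pb-1\}$, send
\[
\sum_{k:\ x\text{ is safe for }k}
W^{(\ell_k(x))}_{d_k,\;x+(\ell'-\ell_k(x))v_k},
\]
where $k$ ranges over the users present. Every user occurring in this sum caches
all the other terms. Suppose that user $k$ misses packet $y$, and let
$\ell'=\ell_k(y)$. It obtains sub-packet $\ell$ from the sum indexed by
$x=y-(\ell'-\ell)v_k$ and $\ell'$. The rate is $p(b-a)/(pa-2)$.

If user $K$ lies in batch $s\ge2$, then $2^s<2\log_2K$. The number of sub-packets
is $(pa-2)\prod_{i\le s}Q_i^{n_i}$, whose logarithm is
$O(s2^s)=O(\log K\log\log K)$.
\end{proof}

\begin{remark}
The exponential cost in Theorem \ref{th:sub} is caused by the absence of updates.
If the placement may be redesigned for each $K$, use one batch with
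$p=\lceil\log_2K\rceil+2$ and dimension $\lceil4p^2b^2\log_2K\rceil$. The rate
then tends to $r$ with $\log F=O(\log^3K\log\log K)$.
\end{remark}

\section{Conclusion}\label{sec:concl}
For equal cache sizes and linear caches that do not mix files, a Hall condition
decides whether a placement can be extended indefinitely at the rate of the CSM
scheme. We proved this for uncoded placements under arbitrary delivery and for
coded placements under linear delivery. The condition forces exponential
subpacketization, which we determined exactly for uncoded placements with
$\lambda=1/q$ or $1-1/q$. Any fixed excess in rate removes the exponential cost.
Our results do not cover caches that mix files, unequal cache sizes, or the
characterization of coded placements under nonlinear delivery. They also do not
give the exact subpacketization for coded placements or for other cache ratios.

\section*{Appendix: The Proof of Theorem \ref{th:char}}
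We first construct the encoders. For coded placements we need the following
subspace form of Hall's theorem, from the theory of noncommutative rank. It holds
over every field.

\begin{lemma}[\cite{FR,IQS}]\label{le:nc}
Let $\cB$ be a linear space of linear maps between two spaces of the same finite
dimension, and write $\cB(S)=\sum_{\beta\in\cB}\beta S$. If $\dim\cB(S)\ge\dim S$
for every subspace $S$, then for some $d\ge1$ there is an invertible $d\times d$
block matrix with all blocks in $\cB$.
\end{lemma}

\begin{proposition}\label{pr:enc}
If $\cP$ satisfies \eqref{H}, all its users have aligned encoders for some common
$L$. If $\cP$ is uncoded, one may take $L=a$, and \eqref{eq:signal} is an XOR
delivery.
\end{proposition}
\begin{proof}
Suppose that $\cP$ is uncoded. In $\bG_k$, take $a$ copies of each vertex of
$\mathcal X_k$ and $b-a$ copies of each vertex of $\mathcal Y_k$. By
\eqref{eq:hall} and Hall's theorem, some matching saturates the copies of
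$\mathcal X_k$. Let $A_k$ move each missing sub-packet to the position matched
with it, and map cached sub-packets to zero. Its blocks lie in $\cA_k$, and
\eqref{eq:induced} is injective. A position belonging to packet $i'$ carries at
most one sub-packet for each user in $T_{i'}$, and the other users in $T_{i'}$
cache that sub-packet.

In general, let $\cB_0$ be the space of maps $U_k\to V/U_k$ induced by $\cA_k$.
For a subspace $B\subseteq U_k$, the space $E=\cA_k(B)$ is invariant and contains
$B$, and $\cB_0(B)=(E+U_k)/U_k$. By \eqref{H},
\[
\dim B\le\dim(E\cap U_k)\le r\bigl(\dim E-\dim(E\cap U_k)\bigr)=r\dim\cB_0(B).
\]
Let $\cB$ consist of the $(b-a)\times a$ block matrices over $\cB_0$. They map
$U_k^a$ to $(V/U_k)^{b-a}$, and these spaces have equal dimension. For
$S\subseteq U_k^a$, let $B$ be the span of all components of vectors in $S$. Then
$\cB(S)=\cB_0(B)^{b-a}$ has dimension at least $a\dim B\ge\dim S$.
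Lemma \ref{le:nc} gives an invertible block matrix. Lifting its blocks to $\cA_k$
gives an aligned encoder with $L=ad$. Finally, take a common multiple of these
lengths.
\end{proof}

For the converse, fix an extension of $\cP$ with rate $R$, and let $\mathcal K_2$
be its set of $K_2$ mobile users. Let the library $W$ be uniformly distributed,
and take entropies to base $|\FF|$. Consider tuples $\bE=(E_1,\dots,E_N)$ of
subspaces of $V\otimes\FF^L$, with componentwise sum, intersection and inclusion.
Put
\[
|\bE|=\frac1{NFL}\sum_{n}\dim E_n .
\]
We identify a subspace $E\subseteq V$ with the constant tuple
$(E\otimes\FF^L)_n$, so that $|E|=\dim E/F$. Every user $k$, fixed or mobile,
stores the files modulo a tuple $\bU_k$ with $|\bU_k|\ge1-\lambda$. For a set $J$
of users define
\[
f_J(\bE)=\frac1{FL}\,\mathbb E_\bd\,
H\bigl(X_\bd\bigm|W_n\bmod E_n\ (n\in d_J),\ \ W_n\ (n\notin d_J)\bigr).
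\]
Here $d_J=\{d_j:j\in J\}$, and the average is over all demand vectors with
distinct entries.

\begin{proposition}\label{pr:f}
The function $f_J(\bE)$ is nondecreasing in $J$ and in $\bE$. It lies in $[0,R]$,
and it vanishes if $J=\emptyset$ or $\bE=0$. Moreover,
\begin{align}
f_J(\bE+\bE')+f_J(\bE\cap\bE')&\le f_J(\bE)+f_J(\bE'),\label{eq:sub}\\
f_{J\cup\{k\}}(\bE)&=f_J(\bE)+|\bE|
\qquad\text{if $k\notin J$ and $\bE\subseteq\bU_k$}.\label{eq:dec}
\end{align}
\end{proposition}
\begin{proof}
For fixed $\bd$, the conditioning variable is $W\bmod G$, where
$G=\bigoplus_{n\in d_J}E_n$ is a subspace of the library space. The first
assertions follow. The map $\bE\mapsto G$ preserves sums and intersections. The
pair $(W\bmod G,W\bmod G')$ is equivalent to $W\bmod(G\cap G')$, and each of its
members determines $W\bmod(G+G')$. Hence $H(X_\bd,W\bmod G)$ is submodular in $G$.
Subtracting the modular function $H(W\bmod G)=\operatorname{codim}G$ gives
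\eqref{eq:sub}.

If $\bE\subseteq\bU_k$, the conditioning variable of $f_{J\cup\{k\}}(\bE)$
determines the cache of user $k$. Together with $X_\bd$ it determines $W_{d_k}$.
By the chain rule, the conditional entropy of $X_\bd$ equals $\dim E_{d_k}$ plus
its entropy conditioned on $W_{d_k}$ as well. Since $d_k$ is uniform, averaging
gives \eqref{eq:dec}.
\end{proof}

The next proposition says that, if the mobile users are numerous and $R$ is close
to $r$, they occupy the signal at density almost $r$ on every tuple. Put
\[
m=b\lceil\sqrt{K_2}\,\rceil,\qquad
\delta=R-r+\frac1{\lambda^2}\left(\frac m{2K_2}+\frac Rm\right).
\]

\begin{proposition}\label{pr:rigid}
We have $\delta\ge0$. With $\varepsilon=\sqrt{(1+R)\delta}$, we have
$R\le r+\varepsilon$ and
\[
f_{\mathcal K_2}(\bE)\ge r|\bE|-\varepsilon\qquad\text{for every tuple }\bE.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: choosing a user.} Order the mobile users, and let $f_j$ be $f_J$ for
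the set $J$ of the first $j$ of them. Define
\[
\Phi_j=\sum_{i=1}^m\max_{\bE}\bigl[(m-i)|\bE|-i\,f_j(\bE)\bigr].
\]
Then $\Phi_0\le m^2/2$ and $\Phi_{K_2}\ge0$. So some $j$ satisfies
\begin{equation}\label{eq:drop}
\Phi_{j-1}-\Phi_j\le\frac{m^2}{2K_2}.
\end{equation}
Fix this $j$, and let $\bU$ be the tuple of the $j$th mobile user.

\emph{Step 2: a chain of maximizers.} For $0\le i\le m$, the function
$\phi_i(\bE)=(m-i)|\bE|-i\,f_j(\bE)$ is supermodular. Its maximizers are closed
under sums, so there is a largest one, $\bE_i$. The tuple $\bE_0$ is the whole
space. Since $\phi_{i-1}-\phi_i$ is nondecreasing,
\begin{align*}
\phi_{i-1}(\bE_{i-1}+\bE_i)-\phi_{i-1}(\bE_{i-1})
&\ge\phi_{i-1}(\bE_i)-\phi_{i-1}(\bE_i\cap\bE_{i-1})\\
&\ge\phi_i(\bE_i)-\phi_i(\bE_i\cap\bE_{i-1})\ge0 .
\end{align*}
Thus $\bE_i\subseteq\bE_{i-1}$. Also $f_j(\bE_m)=0$, because $\phi_m=-mf_j$. Put
$\bE_{m+1}=0$, and for $1\le i\le m+1$ put
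\[
x_i=|\bE_{i-1}|-|\bE_i|,\qquad y_i=f_j(\bE_{i-1})-f_j(\bE_i).
\]
These numbers are nonnegative, with $\sum x_i=1$, $\sum y_i\le R$ and
$y_{m+1}=0$. The inequality $\phi_{i-1}(\bE_{i-1})\ge\phi_{i-1}(\bE_i)$ gives
\begin{equation}\label{eq:slope}
(i-1)(x_i+y_i)\le m\,x_i .
\end{equation}

\emph{Step 3: removing the user.} Let $u_i=|\bE_i\cap\bU|$ and
$w_i=f_j(\bE_i\cap\bU)$. By \eqref{eq:dec}, $f_{j-1}(\bE_i\cap\bU)=w_i-u_i$. In
particular $0\le u_m\le w_m=0$. For $1\le i\le m$, consider
$\mathbf D_i=\bE_i+(\bE_{i-1}\cap\bU)$. Its two summands intersect in
$\bE_i\cap\bU$. By \eqref{eq:sub} and $f_{j-1}\le f_j$,
\[
|\mathbf D_i|=|\bE_i|+u_{i-1}-u_i,\qquad
f_{j-1}(\mathbf D_i)\le f_j(\bE_i)+(w_{i-1}-u_{i-1})-(w_i-u_i).
\]
Insert $\mathbf D_i$ into the $i$th maximum of $\Phi_{j-1}$. This gives
\[
\Phi_{j-1}-\Phi_j\ge\sum_{i=1}^m\bigl[m(u_{i-1}-u_i)-i(w_{i-1}-w_i)\bigr]
=mu_0-\sum_{i=0}^{m-1}w_i .
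\]
Here $u_0\ge1-\lambda$ and
$\sum_{i<m}w_i\le\sum_{i<m}f_j(\bE_i)=\sum_i i\,y_i$. With \eqref{eq:drop} and
\eqref{eq:slope} we obtain
\begin{equation}\label{eq:harm}
1-\lambda\le\frac m{2K_2}+\frac Rm+\sum_i\frac{x_iy_i}{x_i+y_i}.
\end{equation}
Terms with $x_i=y_i=0$ are omitted here and below.

\emph{Step 4: conclusion.} Substitute the identity
\[
\frac{xy}{x+y}=(1-\lambda)^2x+\lambda^2y-\lambda^2\frac{(rx-y)^2}{x+y}
\]
into \eqref{eq:harm}. Since $(1-\lambda)-(1-\lambda)^2=\lambda^2r$, we get
\[
\sum_i\frac{(rx_i-y_i)^2}{x_i+y_i}\le\delta .
\]
So $\delta\ge0$, and $R-r\le\min\{\delta,1+R\}\le\varepsilon$. The number
$\lambda m$ is an integer, and $\phi_{\lambda m}(\bE)=\lambda m(r|\bE|-f_j(\bE))$.
By the Cauchy--Schwarz inequality,
\[
\max_\bE\bigl(r|\bE|-f_j(\bE)\bigr)=\sum_{i>\lambda m}(rx_i-y_i)
\le\Bigl(\delta\sum_i(x_i+y_i)\Bigr)^{1/2}\le\varepsilon .
\]
The claim follows from $f_{\mathcal K_2}\ge f_j$.
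\end{proof}

\begin{proof}[Proof of Theorem \ref{th:char}]
\emph{The lower bound and sufficiency.} Letting $K_2\to\infty$ in $\delta\ge0$
gives $R_\infty(\cP)\ge r$. Suppose that \eqref{H} holds. Concatenate $\cP$ with
$\lceil K_2/b\rceil$ MN placements for $b$ users, and delete the surplus users. By
Example \ref{ex:MN} and Proposition \ref{pr:enc}, all factors have aligned
encoders. So \eqref{eq:signal} is a linear delivery of rate $r$, and it is an XOR
delivery if $\cP$ is uncoded.

\emph{The basic inequality.} Take any extension and a fixed user $k$. Write
$f^+=f_{\mathcal K_2\cup\{k\}}$, and define the slack of $E\subseteq V$ by
\[
s(E)=f^+(E)-r|E|+\varepsilon .
\]
It is nonnegative by Proposition \ref{pr:rigid} and submodular by \eqref{eq:sub}.
Therefore
\begin{equation}\label{eq:closed}
\max\{s(E+E'),\,s(E\cap E')\}\le s(E)+s(E').
\end{equation}
For a fixed user $j\ne k$, \eqref{eq:dec} gives
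$f^+(U_j)\le R-(1-\lambda)=r|U_j|+R-r$. Hence
\begin{equation}\label{eq:base}
s(0),\ s(V),\ s(U_j)\ \le\ 2\varepsilon\qquad(j\ne k).
\end{equation}
On the other hand, \eqref{eq:dec} and Proposition \ref{pr:rigid} give
\[
f^+(E)\ge f^+(E\cap U_k)=|E\cap U_k|+f_{\mathcal K_2}(E\cap U_k)
\ge(1+r)|E\cap U_k|-\varepsilon .
\]
Since $1+r=1/\lambda$, this says
\begin{equation}\label{eq:basic}
|E\cap U_k|-(1-\lambda)|E|\le\lambda\,s(E).
\end{equation}

If the limiting rate is $r$, there are extensions with $K_2\to\infty$ and
$R\to r$, and then $\varepsilon\to0$. The left side of \eqref{eq:basic} does not
depend on the extension. To prove \eqref{H}, it thus suffices to show that each
$\cA_k$-invariant $E$ has $s(E)\le c\,\varepsilon$, with $c$ independent of the
extension. We call a subspace with this property \emph{tight}.

\emph{Uncoded placement, arbitrary delivery.} By \eqref{eq:lattice}, a nonzero
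invariant subspace is formed by sums and intersections from at most $K_1F$
occurrences of $V$ and the $U_j$, $j\ne k$. By \eqref{eq:closed} and
\eqref{eq:base}, it is tight with $c=2K_1F$. This proves part 2).

\emph{Coded placement, linear delivery.} An invariant subspace need no longer
arise from sums and intersections, so we extend $s$ to subspaces of $V^t$. Fix
$\bd$. Each file $d_j$ with $j\in\mathcal K_2\cup\{k\}$ consists of $L$ copies of
$V$. Let $\Lambda_\bd$ be the set of restrictions of the linear map $X_\bd$ to
these copies. Then
\[
f^+(E)=\frac1{FL}\,\mathbb E_\bd\dim\sum_{\beta\in\Lambda_\bd}\beta E .
\]
For $G\subseteq V^t$, define $f^+(G)$ by the same formula with $\beta$ acting on
each component, and put
\[
s(G)=f^+(G)-r\,\frac{\dim G}F+t\varepsilon .
\]
For each $t$ this function is submodular. It is additive on direct sums
$G\oplus G'\subseteq V^{t+t'}$. It is also invariant under $GL_t(\FF)$ acting on
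the $t$ components, because this action commutes with every $\beta$.

Let $G_1\subseteq V$ be the projection of $G$ to its first component, and let
$G_0=\{y\in V^{t-1}:(0,y)\in G\}$. The space $\sum\beta G$ projects onto
$\sum\beta G_1$, with kernel containing $0\oplus\sum\beta G_0$. Therefore
\[
s(G)\ge s(G_1)+s(G_0).
\]
By induction $s\ge0$, and then $s(G_1)\le s(G)$. So tight subspaces are closed
under sums, intersections, direct sums, the action of $GL_t(\FF)$, and projection
to the first component.

Let $S\subseteq V$ be tight and $\gamma\in\FF^t$ nonzero. The space
\begin{equation}\label{eq:cond}
\Bigl\{(v_1,\dots,v_t)\in V^t:\ \sum_i\gamma_iv_i\in S\Bigr\}
\end{equation}
is an image of $S\oplus V^{t-1}$ under $GL_t(\FF)$, so it is tight. Identify a
linear map $\alpha:V\to V$ with $(\alpha e_1,\dots,\alpha e_F)\in V^F$. For
$w\in V$, consider
\[
G_w=\{(v,\alpha)\in V\oplus V^F:\ \alpha\in\cA_k,\ v=\alpha w\}.
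\]
It is defined by the condition $v-\alpha w=0$ and the conditions
$\alpha u\in U_j$, where $j\ne k$ and $u$ runs through a basis of $U_j$. Each of
these has the form \eqref{eq:cond}, with $S$ tight by \eqref{eq:base}. So $G_w$ is
tight, and so is its projection $\cA_kw$. Every invariant subspace is a sum of at
most $F$ spaces $\cA_kw$, and is therefore tight. This proves part 1).
\end{proof}

\begin{remark}
For uncoded $\cP$ the proof also gives a finite statement. If \eqref{H} fails, the
left side of \eqref{eq:basic} is at least $1/(bF)$ for some $k$ and invariant $E$.
Every extension then has $\varepsilon\ge1/(2aK_1F^2)$. An extension of rate at most
$r$ has $\varepsilon=O(K_2^{-1/4})$. So there is a constant $C$, depending only on
$\lambda$, such that an uncoded placement which admits $CK_1^4F^8$ mobile users at
rate $r$ admits any number of them at rate $r$.
\end{remark}

\end{document}
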